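# Dimension-Free Error Bounds for the Doubly Nonnegative Cone: A Classification of the Schatten Norms

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

For convex cones with a common interior point, the distance to their intersection is at most a constant times the sum of the distances to the cones. We study how small this constant can be for the positive semidefinite cone and the cone of symmetric nonnegative matrices of order $n$, with distances measured in the Schatten $p$-norm. It is shown that the constant is bounded in $n$ if and only if $p=1$ or the conjugate exponent of $p$ is an odd integer, that is, $p\in\{\infty,3/2,5/4,7/6,\dots\}$. For every other $p$ it grows at least like a positive power of $n$. The exact order of growth is found for all $p\ge 3/2$ and for $p=4/3$. The worst order is $n^{1/8}$, and it occurs precisely at $p=2$ and $p=4$. The same results hold for the constant that is valid for all shifts of one of the cones.

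**Key words:** Error bound, convex conic problems, doubly nonnegative matrices, Schatten norm.

**AMS subject classification:** 15A60, 52A20, 90C31.

## 1 Introduction

An error bound estimates the distance from a point to a feasible set by the amount by which the point violates the constraints. Its usefulness depends on the constant involved. For linear systems the existence of a constant is due to Hoffman [8], and exact characterizations are available; see [10].

Shuzhong Zhang [14] established error bounds for conic systems. His Theorem 2.5 applies to cones with a common interior point. His Theorem 2.4 treats two cones, one of them shifted, and gives a constant independent of the shift. Among the cones for which he computes the constraint violation are the nonnegative orthant and the semidefinite cone. In this paper we ask how far the two theorems can be improved for this pair.

Let $\mathcal P$ be the cone of positive semidefinite matrices of order $n$, and $\mathcal N$ the cone of symmetric matrices with nonnegative entries. Their intersection is the doubly nonnegative cone. The error bound in question is

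$$\operatorname{dist}(Z,\mathcal N\cap\mathcal P)\le\kappa\,\big(\operatorname{dist}(Z,\mathcal N)+\operatorname{dist}(Z,\mathcal P)\big).\tag{1.1}$$

In the Frobenius norm, the proof of Theorem 2.5 in [14] yields a constant of order $n$. The semidefinite violation in [14], on the other hand, is evaluated in the spectral norm. For fixed $n$ the choice of norm is immaterial, but as $n$ grows it is decisive. We prove that in the Schatten $p$-norm, (1.1) holds with a constant independent of $n$ if and only if

$$p\in\{\infty,\ 3/2,\ 5/4,\ 7/6,\ \dots\}\cup\{1\}.$$

For these $p$ one may take $\kappa=3$. For all others a power of $n$ is unavoidable. Moreover, for $3/2\le p<\infty$ and for $p=4/3$ the best constant has order exactly $n^{\alpha(p)}$, where

$$\alpha(p)=\begin{cases}(p-2)/p^2, & 3\le p<\infty,\\ (p-1)/(2p^2), & 2\le p\le 3,\\ (2p-3)/(2p^2), & 3/2\le p\le 2,\\ 1/32, & p=4/3.\end{cases}\tag{1.2}$$

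The closest earlier work concerns the Frobenius norm. Goldberg and Shaked-Monderer [7] used generalized quadrangles to show that the maximal angle between $\mathcal P$ and $\mathcal N$ tends to $\pi$. Elphick and Linz [6] noted that, for the same graphs, the squares of the negative eigenvalues outweigh those of the positive ones by a factor of order $n^{1/4}$. Shengtong Zhang [13], following Räty, Sudakov and Tomon [11], proved that no graph does better in order. Given our Theorem 2.1, the value $\alpha(2)=1/8$ is essentially theirs. Our contribution is the passage to error bounds and the treatment of the other norms.

There is also a classical analogue. The entrywise relation $|A_{ij}|\le B_{ij}$ gives a dimension-free comparison of Schatten norms of finite exponent only when the exponent is an even integer. This is due to Peller and Simon; see [12]. We need a one-sided version for semidefinite matrices. Passing to $A^TA$ and $B^TB$ turns their counterexamples into counterexamples for non-integer conjugate exponents. That argument does not reach the even integers, and the construction below covers all cases at once.

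The paper is organized as follows. In Section 2 we reduce the error bound to a problem of entrywise domination. Section 3 contains the classification, and in Section 4 we prove (1.2). Section 5 concludes.

Our notation is as follows. The space $\mathcal S^n$ of real symmetric matrices carries the inner product $\langle X,Y\rangle=\operatorname{tr}XY$. We write $X\succeq Y$ if $X-Y\in\mathcal P$, and $X\ge Y$ if $X-Y\in\mathcal N$. The vector of all ones is $e$, and $J=ee^T$. The spectral splitting of $X$ is $X=X_+-X_-$ with $X_\pm\succeq0$ and $X_+X_-=0$, and $|X|=X_++X_-$. The Schatten norm $\|X\|_p$ is the $\ell_p$-norm of the eigenvalues, and $\operatorname{dist}_p$ is the corresponding distance. Throughout,

$$1\le p\le\infty,\qquad 1/p+1/q=1,\qquad s=1/p,$$

so that $\|\cdot\|_q$ is the norm dual to $\|\cdot\|_p$. Weyl's monotonicity theorem gives, for $1\le r\le\infty$,

$$X\preceq Y\ \Longrightarrow\ \|X_+\|_r\le\|Y\|_r.\tag{1.3}$$

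In particular, $\operatorname{dist}_p(Z,\mathcal P)=\|Z_-\|_p$.

## 2 Doubly nonnegative systems

We first name the best constants in the two theorems of [14].

**Definition 2.1** Let $\bar\kappa_p(n)$ be the least $\kappa$ such that

$$\operatorname{dist}_p\big(Z,(B+\mathcal N)\cap\mathcal P\big)\le\kappa\,\big(\operatorname{dist}_p(Z,B+\mathcal N)+\operatorname{dist}_p(Z,\mathcal P)\big)$$

for all $Z,B\in\mathcal S^n$. Let $\kappa_p(n)$ be the least such $\kappa$ when only $B=0$ is considered.

Both will be compared with the quantity

$$M_q(n):=\sup\{\|P\|_q\mid P,W\in\mathcal S^n,\ P\succeq0,\ P\le W,\ \|W\|_q\le1\}.$$

It is finite because $\operatorname{tr}P\le\operatorname{tr}W$. It is at least $1$, and padding with zeros shows that it is nondecreasing in $n$. One direction of the comparison is a standard duality argument; cf. [1, 3].

**Lemma 2.1** *It holds that $\bar\kappa_p(n)\le1+M_q(n)$.*

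**Proof.** Take $E$ and $F$ of least norm with $Z+E\in B+\mathcal N$ and $Z+F\in\mathcal P$. Consider

$$\text{minimize }\|Y\|_p\quad\text{subject to }Y\ge E,\ \ Y\succeq F.$$

Every feasible $Y$ satisfies $Z+Y\in(B+\mathcal N)\cap\mathcal P$. A large multiple of $I+J$ is strictly feasible, so the optimal value equals that of the dual problem

$$\text{maximize }\langle N,E\rangle+\langle P,F\rangle\quad\text{subject to }N\ge0,\ \ P\succeq0,\ \ \|N+P\|_q\le1.$$

For a dual feasible pair we have $P\le N+P$. Hence $\|P\|_q\le M_q(n)$ and $\|N\|_q\le1+M_q(n)$. The optimal value is therefore at most $(1+M_q(n))(\|E\|_p+\|F\|_p)$. □

For the converse we must construct a bad point without the help of a shift. Auxiliary rows and columns, scaled so that they hardly affect the norm of the dual certificate, will serve this purpose.

**Lemma 2.2** *Let $n\ge2m$ and $0<\gamma<M_q(m)$. Then there is $Z\in\mathcal S^n$ with*

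$$Z\ge0,\qquad\|Z_-\|_p\le1,\qquad\operatorname{dist}_p(Z,\mathcal N\cap\mathcal P)>\gamma.$$

**Proof.** Choose $P,W\in\mathcal S^m$ with $P\succeq0$, $P\le W$, $\|W\|_q\le1$ and $\|P\|_q>\gamma$. By (1.3), raising the diagonal entries of $P$ does not decrease its norm. So we may assume that $P$ and $W$ have the same diagonal.

Choose $F\succeq0$, commuting with $P$, such that $\|F\|_p=1$ and $\langle F,P\rangle=\|P\|_q$. Let $c=\max_{i,j}|F_{ij}|$. For $t,\tau>0$ put $A=tI+F$ and $\omega=e^TA^{-1}e\le m/t$, and define

$$Z=\begin{bmatrix}tI&\tau^{-1}(A+cJ)\\ \tau^{-1}(A+cJ)&\tau^{-2}\big(A+(2c+c^2\omega)J\big)\end{bmatrix},\qquad V=\begin{bmatrix}W&-\tau P\\-\tau P&\tau^2P\end{bmatrix}.$$

If $n>2m$, pad both matrices with zeros.

The choice of $c$ gives $Z\ge0$. With $G=[\,A,\ \tau^{-1}(A+cJ)\,]$ we have

$$Z+\operatorname{diag}(F,0)=G^TA^{-1}G\succeq0,$$

and so $\|Z_-\|_p\le1$.

The matrix $V$ is the sum of $\operatorname{diag}(W-P,0)\ge0$ and a positive semidefinite matrix. Thus $\langle V,X\rangle\ge0$ for all $X\in\mathcal N\cap\mathcal P$. Since $\operatorname{tr}W=\operatorname{tr}P$,

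$$\langle V,Z\rangle=t\operatorname{tr}W-\langle P,A\rangle+c^2\omega\,e^TPe=-\|P\|_q+c^2\omega\,e^TPe.$$

Consequently,

$$\|V\|_q\operatorname{dist}_p(Z,\mathcal N\cap\mathcal P)\ge\|P\|_q-c^2\omega\,e^TPe.$$

As $t\to\infty$ and $\tau\to0$, we have $\omega\to0$ and $\|V\|_q\to\|W\|_q\le1$. The lemma follows. □

Together the two lemmas give the following result.

**Theorem 2.1** *For $n\ge2$ and $1\le p\le\infty$,*

$$M_q(\lfloor n/2\rfloor)\le\kappa_p(n)\le\bar\kappa_p(n)\le1+M_q(n).$$

The matrix $Z$ in Lemma 2.2 satisfies the nonnegativity constraints exactly. Our lower bounds therefore do not depend on how a violation of those constraints is measured.

## 3 Error bounds independent of the dimension

For finite $q$, let $\delta=\delta(q)\in[0,1]$ be the distance from $q$ to the nearest odd integer. The upper bound rests on the fact that powers of a nonnegative matrix have nonnegative trace. For $q=2$ this is a form of the triangle counting argument in [11, 13].

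**Lemma 3.1** *We have $M_\infty(n)\le2$, and for finite $q$,*

$$M_q(n)\le1+n^{\delta(2-\delta)/(2q^2)}.$$

**Proof.** Let $P\succeq0$, $N=W-P\ge0$ and $\|W\|_q\le1$. Since $N\preceq W$ and $P\preceq W+N_-$, relation (1.3) gives

$$\|N_+\|_r\le\|W\|_r\ \text{ for all } r\ge1,\qquad\|P\|_q\le1+\|N_-\|_q.$$

For odd $k$, the inequality $\operatorname{tr}N^k\ge0$ yields $\|N_-\|_k\le\|N_+\|_k\le\|W\|_k$. Letting $k\to\infty$ settles the case $q=\infty$.

Otherwise write $q=k+t$ with $k$ odd and $0\le t<2$. Then

$$\operatorname{tr}N_-^k\le\|W\|_k^k\le n^{t/q},\qquad\operatorname{tr}N_-^{k+2}\le\|W\|_{k+2}^{k+2}\le1.$$

By Hölder's inequality,

$$\operatorname{tr}N_-^q\le(\operatorname{tr}N_-^k)^{1-t/2}(\operatorname{tr}N_-^{k+2})^{t/2}\le n^{t(2-t)/(2q)}.$$

Finally, $t(2-t)=\delta(2-\delta)$. □

For lower bounds, observe that $N\ge0$ means $N_-\le N_+$. Hence

$$M_q(n)\ge\|N_-\|_q/\|N_+\|_q\qquad\text{for all }0\ne N\in\mathcal N.\tag{3.1}$$

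We need a nonnegative matrix whose negative eigenvalues dominate on the whole interval between two prescribed consecutive odd integers.

Let $Q\ge2$ be a power of $2$. Let $\psi:\mathbb F_Q\to\{\pm1\}$ be a nontrivial additive character, and write $\bar u=u^Q$ for $u\in\mathbb F_{Q^2}$. The map $u\mapsto u\bar u$ takes each nonzero value in $\mathbb F_Q$ exactly $Q+1$ times. Therefore

$$\sum_{u\in\mathbb F_{Q^2}}\psi(cu\bar u)=1-(Q+1)=-Q\qquad\text{for }0\ne c\in\mathbb F_Q.\tag{3.2}$$

For $d\ge2$, let $\mathcal H_d$ be the additive group of $d\times d$ matrices over $\mathbb F_{Q^2}$ with $A=A^*:=\bar A^T$. It has $Q^{d^2}$ elements. Define a real symmetric nonnegative matrix $N$, indexed by $\mathcal H_d$, by

$$N_{AB}=Q^{-2d}\,\#\{v\in\mathbb F_{Q^2}^d\mid vv^*=A+B\}.\tag{3.3}$$

Up to scaling and a multiple of $I$, this is the adjacency matrix of the Hermitian forms graph. Its spectrum is well known [2, Section 9.5], and we include the short computation.

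**Lemma 3.2** *The eigenvalues of $N$ are $(-Q)^{-\operatorname{rank}C}$, one for each $C\in\mathcal H_d$. The number $h_j$ of matrices of rank $j$ in $\mathcal H_d$ satisfies*

$$h_j\le\binom dj Q^{j(2d-j)},\qquad h_1\ge\tfrac12Q^{2d-1}.$$

**Proof.** The $\mathbb F_Q$-bilinear form $\operatorname{tr}CA$ on $\mathcal H_d$ is nondegenerate. So the functions $\chi_C(A)=\psi(\operatorname{tr}CA)$ are the distinct characters of $\mathcal H_d$. They form a basis of eigenvectors of $N$, with eigenvalues

$$Q^{-2d}\sum_v\psi(v^*Cv).$$

A Hermitian form of rank $j$ can be diagonalized, with $j$ nonzero diagonal entries in $\mathbb F_Q$. By (3.2) the sum then equals $(-Q)^jQ^{2(d-j)}$.

A Hermitian matrix of rank $j$ has a nonsingular principal submatrix of order $j$, and it is determined by the corresponding $j$ rows. For a given index set there are at most $Q^{j^2+2j(d-j)}$ choices of these rows. This bounds $h_j$. The matrices $vv^*$ with $v\ne0$ have rank one, and their number is $(Q^{2d}-1)/(Q+1)\ge Q^{2d-1}/2$. □

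**Lemma 3.3** *If $q$ is finite and is not an odd integer, then*

$$M_q(n)\ge\tfrac18\,n^{4\delta/(q(q+3)^2)}.$$

**Proof.** Choose $d\ge2$ with $2d-3<q<2d-1$, and put $a=2d-q\in(1,3)$. Then $\delta=\min(a-1,3-a)$. For the matrix (3.3), Lemma 3.2 gives

$$\operatorname{tr}N_-^q\ge h_1Q^{-q}\ge\tfrac12Q^{a-1}.$$

Since $j(a-j)<0$ for $j\ge4$, it also gives

$$\operatorname{tr}N_+^q\le\sum_{j\text{ even}}\binom djQ^{j(a-j)}\le2^{d-1}Q^{\max(0,\,2a-4)}.$$

By (3.1),

$$M_q(Q^{d^2})^q\ge2^{-d}Q^\delta.$$

If $n\ge2^{d^2}$, take the largest power $Q$ of $2$ with $Q^{d^2}\le n$. Then $M_q(n)^q\ge2^{-d-1}n^{\delta/d^2}$. For smaller $n$ this inequality holds because $M_q(n)\ge1$. It remains to use $d<(q+3)/2$ and $d+1\le3q$. □

We can now prove the classification.

**Theorem 3.1** *Let $n\ge2$. If $p=1$ or $q$ is an odd integer, then $\kappa_p(n)\le\bar\kappa_p(n)\le3$. For every other $p\in[1,\infty]$ we have $\delta>0$ and*

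$$\tfrac1{16}\,n^{4\delta/(q(q+3)^2)}\le\kappa_p(n)\le\bar\kappa_p(n)\le2+n^{\delta(2-\delta)/(2q^2)}.$$

**Proof.** Apply Theorem 2.1 with Lemmas 3.1 and 3.3. For the lower bound, note that $\lfloor n/2\rfloor\ge n/3$ and that the exponent is at most $1/4$. □

Both exponents vanish linearly as $q$ approaches an odd integer.

## 4 The order of the error bound constant

For $2<p<\infty$ the trace inequalities of Lemma 3.1 do not give the right exponent. We shall use instead that the entrywise cube of a semidefinite matrix is semidefinite, a device familiar from the theory of spherical codes [5]. This requires control of the entries of $W$ by its Schatten norm. The next lemma provides such control after a change of weights. Its proof follows the Riesz–Thorin proof of the Hausdorff–Young inequality.

**Lemma 4.1** *Let $2\le p<\infty$ and $W\in\mathcal S^n$ with $\|W\|_q=1$. Put*

$$w_i=(|W|^q)_{ii}+1/n,\qquad K(i,j)=W_{ij}/\sqrt{w_iw_j},$$

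*and let $\mu$ be the measure that gives mass $w_iw_j$ to the pair $(i,j)$. Then $\mu$ has total mass $4$, and*

$$\int|K|^p\,d\mu\le1,\qquad\max|K|\le n^s.$$

**Proof.** The total mass is $(\sum_iw_i)^2=4$. Write $W=\sum_k\lambda_ku_ku_k^T$ with orthonormal $u_k$ and $\lambda_k\ne0$. For complex $z$ define

$$K_z(i,j)=(w_iw_j)^{-1/2}\sum_k\operatorname{sign}(\lambda_k)\,|\lambda_k|^{qz}\,u_k(i)u_k(j).$$

If $\operatorname{Re}z=1$, then $|K_z|\le1$ by the Cauchy–Schwarz inequality. If $\operatorname{Re}z=1/2$, then $\int|K_z|^2d\mu=\sum_k|\lambda_k|^q=1$.

Let $g$ be real with $\int|g|^qd\mu=1$. Put $g_z=\operatorname{sign}(g)|g|^{qz}$, with $g_z=0$ where $g=0$. Then $g_z$ has norm $1$ in $L^1(\mu)$ on the first line, and norm $1$ in $L^2(\mu)$ on the second.

The entire function $\int K_zg_z\,d\mu$ is bounded in the strip between these lines and has modulus at most $1$ on both. By the three lines theorem the same bound holds at $z=1/q$, where the function equals $\int Kg\,d\mu$. This proves the first inequality.

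For the second, Jensen's inequality gives $|W|_{ii}\le w_i^{1/q}$. Hence $|W_{ij}|\le(w_iw_j)^{1/(2q)}$, and so $|K(i,j)|\le(w_iw_j)^{-s/2}\le n^s$. □

**Lemma 4.2** *If $2\le p<\infty$, then $M_q(n)\le3n^{\alpha(p)}$.*

**Proof.** Let $P\succeq0$ and $P\le W$, where by scaling $\|W\|_q=1$. Use the notation of Lemma 4.1, and put $\beta=\max(0,3s-1)$. Then

$$\int|K|\,d\mu\le4,\qquad\int|K|^3d\mu\le4n^\beta.$$

The first bound, and the second for $p\ge3$, follow from Hölder's inequality. For $p\le3$ use $|K|^3\le n^{s(3-p)}|K|^p$.

Let $H(i,j)=P_{ij}/\sqrt{w_iw_j}$, so that $H\le K$ pointwise. By the Schur product theorem, for $k=1,3$,

$$\int H^k\,d\mu=\sum_{i,j}(P_{ij})^k\,w_i^{1-k/2}w_j^{1-k/2}\ge0.$$

Hence $\int|H|^kd\mu\le2\int\max(H,0)^kd\mu\le2\int|K|^kd\mu$ for these $k$. It follows that

$$\|P\|_2^2=\int H^2d\mu\le\Big(\int|H|\,d\mu\int|H|^3d\mu\Big)^{1/2}\le8n^{\beta/2}.$$

Moreover, $\|P\|_1\le\operatorname{tr}W\le n^s$. Since $1/q=(1-2s)+2s/2$, Hölder's inequality yields

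$$\|P\|_q\le\|P\|_1^{1-2s}\|P\|_2^{2s}\le8^s\,n^{s(1-2s)+s\beta/2}.$$

The exponent equals $\alpha(p)$, and $8^s<3$. □

Matching examples come from unit vectors whose inner products are bounded from above. Suppose that there are $n$ unit vectors in $\mathbb R^r$ with pairwise inner products at most $\varepsilon\ge0$. Their Gram matrix $P$ satisfies $P\le I+\varepsilon J$. It has trace $n$ and rank at most $r$, so $\|P\|_q\ge nr^{-s}$. Since $\|I+\varepsilon J\|_q\le n^{1-s}+\varepsilon n$, we obtain

$$M_q(n)\ge\frac{(n/r)^s}{1+\varepsilon n^s}.\tag{4.1}$$

The following family is built from classical codes. For $m=Q$ it is essentially the code of an elliptic quadric [4], and for $m=2$ it is essentially the small Kasami code.

**Lemma 4.3** *Let $2\le m\le Q$ be powers of $2$, and let $r=(m-1)Q^2$. Then there are $mQ^3$ unit vectors in $\mathbb R^r$ with pairwise inner products at most $2/(mQ)$.*

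**Proof.** Let $\Lambda$ be an additive subgroup of $\mathbb F_Q$ of order $m$. Index the coordinates by pairs $(\lambda,u)$ with $0\ne\lambda\in\Lambda$ and $u\in\mathbb F_{Q^2}$. To each character $\chi$ of $\Lambda$, each $b\in\mathbb F_{Q^2}$ and each $c\in\mathbb F_Q$, assign the vector with entries

$$r^{-1/2}\,\chi(\lambda)\,\psi\big(\lambda(cu\bar u+\bar bu+b\bar u)\big).$$

The inner product of the vectors assigned to two different triples has the form

$$\frac1r\sum_{0\ne\lambda\in\Lambda}\chi(\lambda)\sum_u\psi\big(\lambda(cu\bar u+\bar bu+b\bar u)\big)$$

with $(\chi,b,c)\ne(1,0,0)$.

If $b=c=0$, this equals $-Q^2/r<0$. If $c=0$ and $b\ne0$, the inner sum vanishes. If $c\ne0$, completing the square and using (3.2) shows that the inner sum is $-Q\psi(\lambda b\bar b/c)$. A character of $\Lambda$ sums to at least $-1$ over $\Lambda\setminus\{0\}$. So in this case the inner product is at most $Q/r\le2/(mQ)$. □

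**Lemma 4.4** *If $3/2\le p<\infty$, there is $c_p>0$ such that $M_q(n)\ge c_pn^{\alpha(p)}$ for all $n$.*

**Proof.** We may assume $n\ge2$. In each of three cases we apply (4.1) to $n$ members of a suitable family.

Suppose that $1/2\le s\le2/3$. In Lemma 4.3 let $m=Q$ be the least power of $2$ that is at least $n^{s/2}$. Then

$$mQ^3\ge n,\qquad r\le8n^{3s/2},\qquad\varepsilon\le2n^{-s}.$$

The exponent obtained from (4.1) is $s(1-3s/2)=\alpha(p)$.

Suppose that $1/3\le s\le1/2$. Let $Q$ and $m$ be the least powers of $2$ with $Q\ge n^{(1-s)/2}$ and $m\ge\max(2,n^{(3s-1)/2})$. Then $m\le Q$, and

$$mQ^3\ge n,\qquad r\le8n^{(1+s)/2},\qquad\varepsilon\le2n^{-s}.$$

The exponent is $s(1-s)/2=\alpha(p)$.

Suppose finally that $0<s\le1/3$. Let $k=\lceil1/(2s)\rceil$, and choose a prime $\ell$ with $kn^{2s}<\ell\le2kn^{2s}$. Weil's bound [9, Theorem 5.38] states that

$$\Big|\sum_{x\in\mathbb F_\ell}\exp(2\pi if(x)/\ell)\Big|\le(\deg f-1)\sqrt\ell$$

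for $f\in\mathbb F_\ell[x]$ with $1\le\deg f<\ell$. Consider the unit vectors $\ell^{-1/2}(\exp(2\pi if(x)/\ell))_x$ in $\mathbb C^\ell=\mathbb R^{2\ell}$, where $\deg f\le k$ and $f(0)=0$. There are $\ell^k\ge n$ of them, and their real inner products are at most $kn^{-s}$. Here $r\le4kn^{2s}$, so the exponent is $s(1-2s)=\alpha(p)$. □

For $q=4$, the matrix (3.3) with $d=3$ has order $Q^9$, which is too large by a factor $Q$. A principal submatrix removes this loss.

**Lemma 4.5** *There is $c>0$ such that $M_4(n)\ge cn^{1/32}$ for all $n$.*

**Proof.** Take $d=3$ in (3.3). Let $R$ be the principal submatrix of $QN$ indexed by the subgroup of trace zero matrices in $\mathcal H_3$. It has order $Q^8$.

The characters of this subgroup correspond to the cosets $C+\mathbb F_QI$, and its indicator function is $Q^{-1}\sum_{t\in\mathbb F_Q}\psi(t\operatorname{tr}A)$. By the computation in Lemma 3.2, the eigenvalue of $R$ belonging to such a coset is

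$$\theta=\sum_{t\in\mathbb F_Q}(-Q)^{-\operatorname{rank}(C+tI)}.$$

The nullities of the matrices $C+tI$ add up to at most $3$. This leaves three cases.

* For the coset of scalar matrices, $\theta\le1$.
* A coset containing a matrix of rank one contains only one such matrix, and at most one of rank two. Thus $\theta\le-Q^{-1}+Q^{-2}\le-1/(2Q)$. There are $h_1\ge Q^5/2$ such cosets.
* For every other coset, $\theta\le3Q^{-2}$.

Therefore $\operatorname{tr}R_-^4\ge Q/32$ and $\operatorname{tr}R_+^4\le82$. By (2.1), $M_4(Q^8)$ is at least a constant times $Q^{1/4}$. Monotonicity in $n$ completes the proof. □

**Theorem 4.1** *Suppose that $3/2\le p<\infty$ or $p=4/3$, and let $\alpha(p)$ be given by (1.2). There is $c_p>0$ such that*

$$c_p\,n^{\alpha(p)}\le\kappa_p(n)\le\bar\kappa_p(n)\le4n^{\alpha(p)}$$

*for all $n\ge2$.*

**Proof.** By Theorem 2.1 it suffices to estimate $M_q$. The lower bounds are Lemmas 4.4 and 4.5. For $p\ge2$ the upper bound is Lemma 4.2. In the other cases it is Lemma 3.1, whose exponent equals $(q-1)(3-q)/(2q^2)=\alpha(p)$ for $2\le q\le3$, and $1/32$ for $q=4$. □

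The function $\alpha$ attains its maximum $1/8$ only at $p=2$ and $p=4$, with a local minimum $1/9$ at $p=3$. For $1<p<3/2$ the upper exponent in Theorem 3.1 is below $1/18$. Hence $\bar\kappa_p(n)\le4n^{1/8}$ in every Schatten norm, and this order is reached in exactly two of them.

## 5 Conclusions

We have examined how far the error bounds of [14] for intersections of cones can be improved when the cones are the semidefinite cone and the nonnegative orthant. Among the Schatten norms, a constant independent of the dimension exists exactly when $p=1$ or the conjugate exponent is an odd integer. In all other cases Hermitian forms over finite fields force polynomial growth, even at points that satisfy the nonnegativity constraints exactly.

The exact order of the constant has been determined for $p\ge3/2$ and for $p=4/3$. For the other values $1<p<3/2$ whose conjugate exponent is not an odd integer, the two exponents in Theorem 3.1 differ, and the exact order remains open.

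## References

[1] H.H. Bauschke, J.M. Borwein and W. Li, Strong conical hull intersection property, bounded linear regularity, Jameson's property (G), and error bounds in convex optimization, *Mathematical Programming* 86 (1999) 135-160.

[2] A.E. Brouwer, A.M. Cohen and A. Neumaier, *Distance-Regular Graphs*, Springer, Berlin, 1989.

[3] J.V. Burke and P. Tseng, A unified analysis of Hoffman's bound via Fenchel duality, *SIAM Journal on Optimization* 6 (1996) 265-282.

[4] R. Calderbank and W.M. Kantor, The geometry of two-weight codes, *Bulletin of the London Mathematical Society* 18 (1986) 97-122.

[5] P. Delsarte, J.M. Goethals and J.J. Seidel, Spherical codes and designs, *Geometriae Dedicata* 6 (1977) 363-388.

[6] C. Elphick and W. Linz, Symmetry and asymmetry between positive and negative square energies of graphs, arXiv:2311.11530, 2023.

[7] F. Goldberg and N. Shaked-Monderer, On the maximal angle between copositive matrices, arXiv:1307.7519, 2013.

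[8] A.J. Hoffman, On approximate solutions of systems of linear inequalities, *Journal of Research of the National Bureau of Standards* 49 (1952) 263-265.

[9] R. Lidl and H. Niederreiter, *Finite Fields*, 2nd edition, Cambridge University Press, Cambridge, 1997.

[10] J. Peña, J. Vera and L. Zuluaga, New characterizations of Hoffman constants for systems of linear constraints, arXiv:1905.02894, 2019.

[11] E. Räty, B. Sudakov and I. Tomon, Positive discrepancy, MaxCut, and eigenvalues of graphs, preprint, 2023.

[12] B. Simon, Pointwise domination of matrices and comparison of $\mathcal I_p$ norms, *Pacific Journal of Mathematics* 97 (1981) 471-475.

[13] Shengtong Zhang, Extremal values for the square energies of graphs, arXiv:2409.15504, 2024.

[14] Shuzhong Zhang, Global error bounds for convex conic problems, Report, Econometric Institute, Erasmus University Rotterdam, July 1998; *SIAM Journal on Optimization* 10 (2000) 836-851. Theorem numbers refer to the report.
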